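# Standing Pulses in a Neural Network with Nonsaturating Gain: Short Proofs of Conditions for Existence and Nonexistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the neural network of Guo and Chow. Its connection function is $w(x)=Ae^{-a|x|}-e^{-|x|}$ with $a,A>1$, and its gain function has a unit jump followed by a slope $\alpha\ge0$. We prove their nonexistence theorem, on a larger parameter range, with a single estimate. We then replace their construction of pulses by a necessary and sufficient condition made of a $2\times2$ linear system, one scalar equation and one inequality. It has the same form for all slopes and widths. From it we deduce, without numerical computation, that a single-pulse exists for every $\alpha\ge0$ and every positive threshold up to Amari's bound, and that a second one exists under an explicit further condition. For one parameter set we exhibit infinitely many coexisting dimple-pulses. If $w(0)+\min w>0$, we also obtain double-pulses at certain small thresholds.

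## 1. Introduction

During a working memory task, a localized group of cortical neurons can remain active after the cue that excited it is gone. A standard model represents such activity as a standing pulse of

$$\frac{\partial u(x,t)}{\partial t}=-u(x,t)+\int_{-\infty}^{\infty}w(x-s)f[u(s,t)]\,ds. \tag{1.1}$$

Here $u$ is the synaptic input, $w$ is the connection function and $f$ is the gain function.

Amari [1] found the pulses of (1.1) for lateral inhibition and a Heaviside gain. Kishimoto and Amari [9] treated saturating sigmoidal gains by a fixed point argument. Their work was extended by Oleynik, Ponosov and Wyller [12] and by Kostrykin and Oleynik [10]. These fixed point results require a continuous and bounded gain.

Persistently active neurons fire well below saturation, and this led Guo and Chow [6] to an unbounded piecewise-linear gain with a jump. The one theorem stated in their paper excludes single-pulses when the slope is small and the threshold is large. Their principal construction uses the Fourier transform to obtain a fourth order equation with distributional terms. It yields five matching equations, whose form depends on the type of the characteristic roots. For positive slope they solve these equations numerically, and they point out that a solution need not be a pulse. Botelho, Jamison and Murdock [4] considered oscillatory connections, with proofs for the Heaviside gain and numerical evidence for a more general one. Guo and Yang [8] announced multi-bump solutions for small slopes, obtained from a Smale horseshoe.

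In this paper we give short proofs of both the theorem and the construction of [6], with no loss of parameter range. These are Theorems 3.2 and 3.3. The construction becomes simple when the unknown is the *derivative* of the pulse, split into its excitatory and inhibitory parts. The threshold and the constant term then drop out of the differential equation, and only two coefficients remain. For widths below an explicit bound, the derivative also satisfies an integral equation with a positive kernel. The rest of the paper uses these facts and one perturbation argument to prove, under stated conditions, the existence of the kinds of pulses computed in [6].

Several ingredients are borrowed. Estimating the equation at the maximum of $u$ is the idea of [6]. Treating exponential convolutions as auxiliary unknowns is standard; see [7] for this model and [3] for general rational symbols. Writing a pulse as a superposition of Amari profiles is a device used in [5, 12]. The differentiated equation appears in the stability analyses [7, 10]. None of our proofs relies on a result from these papers.

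## 2. Neural network equations

Throughout, $a>1$, $A>1$, $\alpha\ge0$, $u_T\ge0$, and

$$w(x)=Ae^{-a|x|}-e^{-|x|},\qquad f[u]=\begin{cases}\alpha(u-u_T)+1,&u>u_T,\\0,&u\le u_T.\end{cases}$$

As in [6], the jump is normalized to one. Stationary solutions of (1.1) satisfy

$$u=w*f[u]. \tag{2.1}$$

On $(0,\infty)$, the function $w$ changes sign only at $x_0=\ln A/(a-1)$. Its derivative is negative before $x_m=\ln(aA)/(a-1)$ and positive after it. Put

$$W(x)=\int_0^xw,\qquad W_0=W(x_0),\qquad P=\int_{-\infty}^\infty w_+=2W_0,$$

where $r_+=\max(r,0)$. The function $W$ increases from $0$ to Amari's bound $W_0$ and then decreases to $A/a-1$. Since $w_+(x)<Ae^{-a|x|}$, we have $P<2A/a$.

Unit firing on $[-s,s]$ produces the Amari profile $U_s(x)=W(x+s)-W(x-s)$. Its negative derivative is the symmetric kernel

$$k(x,s)=w(x-s)-w(x+s).$$

The ratio $\rho(x)=\sinh(ax)/\sinh x$ increases on $[0,\infty)$ from $\rho(0)=a$. Direct calculation gives

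$$k(x,s)=2\sinh x\,\big[Ae^{-as}\rho(x)-e^{-s}\big]\ \ge\ -2w'(s)\sinh x\qquad(0<x\le s), \tag{2.2}$$

$$U_s(x)=2\sinh s\,\big[\tfrac Aa e^{-ax}\rho(s)-e^{-x}\big]\qquad(0<s\le x). \tag{2.3}$$

In particular, $k\ge0$ on $[0,x_m]^2$, even though $w$ changes sign.

## 3. Single-pulse solutions

**Definition 3.1.** A *pulse of width* $\ell>0$ is an even continuous solution of (2.1) with $u>u_T$ for $|x|<\ell$ and $u<u_T$ for $|x|>\ell$. It is a *single-pulse* if $u(0)=\max u$ and $u''(0)<0$. It is a *dimple-pulse* if $u''(0)>0$.

The definition in [6] also asks for piecewise smoothness and exponential decay. We show in Section 3.1 that these hold automatically. We begin with the range in which there are no pulses.

**Theorem 3.2.** *If $\alpha P\le1$ and $u_T>P$, then zero is the only bounded solution of (2.1). In particular, no single-pulse exists when $\alpha<a/(2A)$ and $u_T>2A/a$.*

*Proof.* Let $m=\sup u$. If $m>u_T$, then $0\le f[u]\le\alpha(m-u_T)+1$, and (2.1) gives

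$$m\le P\big(\alpha(m-u_T)+1\big)\le(m-u_T)+P<m.$$

Hence $m\le u_T$, so $f[u]=0$ and $u=0$. ∎

The second assertion is [6, Theorem 3.2]. The argument in the arXiv version of [6] reaches its contradiction under the additional hypothesis $\alpha u_T\ge1$. Measuring the height from the threshold removes the need for it.

### 3.1. Construction of a pulse

Define

$$b=\begin{pmatrix}a\\1\end{pmatrix},\qquad c=\begin{pmatrix}A\\-1\end{pmatrix},\qquad B=\begin{pmatrix}a&0\\0&1\end{pmatrix},\qquad M=B^2-2\alpha\,bc^{\mathsf T},$$

$$S(x)=\sum_{n\ge0}\frac{M^nx^{2n+1}}{(2n+1)!},\qquad N(x)=S'(x)+BS(x).$$

Whatever the eigenvalues of $M$ are, the odd solutions of $q''=Mq$ are exactly the functions $q=S\xi$ with $\xi\in\mathbb R^2$.

**Theorem 3.3.** *The pulses of width $\ell$ correspond one-to-one to the vectors $\xi\in\mathbb R^2$ for which*

$$N(\ell)\xi=2b,\qquad c\cdot B^{-1}S(\ell)\xi=u_T, \tag{3.1}$$

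*and for which $p(x)=c\cdot S(x)\xi$ satisfies*

$$\int_x^\ell p>0\qquad(0\le x<\ell). \tag{3.2}$$

*The pulse is $u=w*v$, where $v(x)=1+\alpha\int_x^\ell p$ on $[-\ell,\ell]$ and $v=0$ elsewhere. On $[-\ell,\ell]$ it satisfies $u'=-p$.*

*Proof.* Let $v$ be any even function that is continuous on $[-\ell,\ell]$ and zero elsewhere. Put $y=(e^{-a|\cdot|}*v,\ e^{-|\cdot|}*v)^{\mathsf T}$, so that $w*v=c\cdot y$. Differentiating the integrals shows that

$$y''=B^2y-2bv\ \text{ on }[-\ell,\ell],\qquad y'(\ell)+By(\ell)=0. \tag{3.3}$$

This problem has no other even solution. Indeed, each component of a difference has the form $\gamma\cosh\lambda x$ with $\lambda\in\{a,1\}$, and the boundary condition gives $\gamma\lambda e^{\lambda\ell}=0$.

Suppose that $u$ is a pulse, and take $v=1+\alpha(u-u_T)$ on $[-\ell,\ell]$. Then $u=c\cdot y$ and $v(\ell)=1$. Differentiating (3.3) shows that the odd function $q=-y'$ solves $q''=Mq$. So $q=S\xi$ for a unique $\xi$. At $x=\ell$, (3.3) reads

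$$q(\ell)=By(\ell),\qquad q'(\ell)+Bq(\ell)=2b.$$

Together with $u(\ell)=u_T$, this gives (3.1). Since $u'=-p$, (3.2) holds as well.

Conversely, suppose that $N(\ell)\xi=2b$. Define $v$ as in the statement, and put

$$q=S\xi,\qquad y(x)=B^{-1}q(\ell)+\int_x^\ell q.$$

This $y$ is even and meets the boundary condition in (3.3). The function $y''-B^2y+2bv$ has derivative $Mq-q''=0$, and its value at $\ell$ is $2b-N(\ell)\xi=0$. So $y$ solves (3.3). By uniqueness, $u=w*v$ satisfies

$$u(x)=c\cdot B^{-1}S(\ell)\xi+\int_x^\ell p\qquad(|x|\le\ell). \tag{3.4}$$

Now assume also the second equation of (3.1) and the inequality (3.2). Then $u>u_T$ and $v=f[u]\ge1$ on $(-\ell,\ell)$. For $x\ge\ell$ we have $u=E_1e^{-ax}-E_2e^{-x}$ with $E_1>0$. Thus $e^xu(x)$ is strictly decreasing there, and

$$u(x)<e^{\ell-x}u_T\le u_T\qquad(x>\ell). \tag{3.5}$$

Hence $v=f[u]$ except at $\pm\ell$, and $u$ is a pulse whose vector is $\xi$. ∎

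The proof shows that a pulse agrees with an entire function on $[-\ell,\ell]$ and is a sum of two decaying exponentials outside. It is $C^1$ because $u'=w'*v$. So it has all the regularity and decay required in [6].

Where $N(\ell)$ is invertible, (3.1) is the single equation $\Phi(\ell)=u_T$, with the existence function

$$\Phi(\ell)=2\,c\cdot B^{-1}S(\ell)N(\ell)^{-1}b. \tag{3.6}$$

This formula covers the real, complex, imaginary, repeated and zero characteristic roots that are tabulated in [6].

### 3.2. Solutions in the Amari case

**Proposition 3.4.** *Let $\alpha=0$. The pulses are the functions $U_\ell$ with $\ell>0$ and $W(2\ell)=u_T$. There are exactly two if $(A/a-1)_+<u_T<W_0$. Such a pulse is a single-pulse if $\ell<x_m$ and a dimple-pulse if $\ell>x_m$.*

*Proof.* Here $N(\ell)=\operatorname{diag}(e^{a\ell},e^\ell)$ and $u=U_\ell$. Hence $p=k(\cdot,\ell)$, $\Phi(\ell)=W(2\ell)$ and $u''(0)=2w'(\ell)$. We check (3.2) at each root of $W(2\ell)=u_T$.

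If $\ell<x_m$, then $p>0$ on $(0,\ell]$ by (2.2). If $\ell\ge x_m$, then $W(\ell)>W(2\ell)=u_T\ge0$, so $u(0)=2W(\ell)>u(\ell)$. By (2.2), $p$ can change sign only from negative to positive, and (3.2) follows. The count comes from the shape of $W$. ∎

This recovers [6, Proposition 3.3], a case of Amari's result. That statement also includes two endpoints. At $u_T=W_0$ the two roots coincide, and at $u_T=0$ the smaller root has width zero.

### 3.3. Solutions for general gain

We next show that (3.2) needs no checking along the first part of the graph of $\Phi$. Note that $N(0)=I$. Let $\ell_*$ be the first positive zero of $\det N$, or $\infty$ if there is none, and put $L=\min(\ell_*,x_m)$.

For any solution of $N(\ell)\xi=2b$, the function $v$ of Theorem 3.3 equals $\mathbf 1_{[-\ell,\ell]}+\alpha\int_0^\ell p(s)\mathbf 1_{[-s,s]}\,ds$. Convolving with $w$ gives

$$u(x)=U_\ell(x)+\alpha\int_0^\ell U_s(x)p(s)\,ds. \tag{3.7}$$

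Differentiating and using (3.4), we obtain

$$p(x)=k(x,\ell)+\alpha\int_0^\ell k(x,s)p(s)\,ds\qquad(0\le x\le\ell). \tag{3.8}$$

**Lemma 3.5.** *For $0<\ell<L$, let $\xi=2N(\ell)^{-1}b$.*

*(i) We have $p>0$ on $(0,\ell]$ and $p'(0)>0$. Hence every root of $\Phi(\ell)=u_T$ in $(0,L)$ gives a single-pulse.*

*(ii) If $\ell_*<x_m$, then $\int_0^\ell sp(s)\,ds\to\infty$ as $\ell\uparrow\ell_*$.*

*Proof.* The function

$$\mu(\ell,\xi)=\min_{0\le x\le\ell}\frac{c\cdot S(x)\xi}{x}$$

is continuous, since $S(x)/x$ is entire. It cannot vanish at a solution of $N(\ell)\xi=2b$ with $0<\ell<x_m$. For $\mu\ge0$ means $p\ge0$, and then (3.8) and (2.2) give $p(x)\ge k(x,\ell)\ge2|w'(\ell)|x$. Since $\mu(0,2b)=2(aA-1)>0$, part (i) follows by continuity and Theorem 3.3.

For (ii), observe first that $c\cdot S\eta$ vanishes on an interval $[0,\delta]$ only if $\eta=0$. Indeed, its first and third derivatives at zero give $c\cdot\eta=c\cdot B^2\eta=0$, and $c$ and $B^2c$ are independent. So $\int_0^{\ell_*/2}s\,|c\cdot S(s)\xi|\,ds$ is a norm in $\xi$, and it suffices to prove that $|\xi|\to\infty$.

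If not, a subsequence converges to a solution $\xi_*$ of $N(\ell_*)\xi_*=2b$ with $\mu(\ell_*,\xi_*)\ge0$. Choose $\eta\ne0$ with $N(\ell_*)\eta=0$. Every point of the line $\xi_*+\tau\eta$ is a solution, so $\mu$ is positive along the whole line. Letting $\tau\to\pm\infty$ forces $c\cdot S\eta=0$ on $[0,\ell_*]$, a contradiction. ∎

**Theorem 3.6.** *Let $0<u_T\le W_0$.*

*(i) For every $\alpha\ge0$ there is a single-pulse of width at most $x_0/2$.*

*(ii) If $\alpha>0$ and $(1-\alpha P)u_T>W(2x_m)_+$, there is a second single-pulse, with width in $(x_0/2,x_m)$.*

*Proof.* By Proposition 3.4 we may assume $\alpha>0$.

(i) If $0\le s\le\ell\le x_0/2$, then $U_s(\ell)=\int_{\ell-s}^{\ell+s}w\ge s\,w(x_0/2)$. For such $\ell<L$, setting $x=\ell$ in (3.7) gives

$$\Phi(\ell)\ge W(2\ell)+\alpha\,w(x_0/2)\int_0^\ell sp(s)\,ds. \tag{3.9}$$

If $\ell_*\le x_0/2$, then $\Phi\to\infty$ as $\ell\uparrow\ell_*$, by Lemma 3.5(ii). Otherwise $\Phi(x_0/2)>W_0$. Since $\Phi(0)=0$, the intermediate value theorem gives a root of $\Phi=u_T$ in either case, and Lemma 3.5(i) applies.

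(ii) The hypothesis implies $\alpha P<1$. For $\ell<L$ we have $0\le v\le v(0)$, so $u(0)\le Pv(0)$. Also $v(0)=1+\alpha(u(0)-\Phi(\ell))$. Whenever $\Phi(\ell)\ge0$, it follows that

$$1+\alpha\int_0^\ell p=v(0)\le\frac1{1-\alpha P}. \tag{3.10}$$

By (3.9), (3.10) and Lemma 3.5(ii), we must have $\ell_*>x_0/2$. Thus $\Phi(x_0/2)>u_T$.

Suppose that $\Phi>u_T$ throughout $(x_0/2,L)$. Then (3.10) and Lemma 3.5(ii) give $L=x_m$. Both factors in (2.3) increase with $s$, and the first is positive. So $U_s(\ell)\le U_\ell(\ell)_+=W(2\ell)_+$ for $s\le\ell$, and (3.7) yields

$$u_T<\Phi(\ell)\le W(2\ell)_+\,v(0)\le\frac{W(2\ell)_+}{1-\alpha P}.$$

Letting $\ell\uparrow x_m$ contradicts the hypothesis. Hence $\Phi=u_T$ somewhere in $(x_0/2,L)$, and Lemma 3.5(i) applies again. ∎

For the values $a=2.6$ and $A=2.8$ used in [6], we have $W_0\approx0.4003$ and $W(2x_m)\approx0.1588$. At $u_T=W_0$ the theorem gives two single-pulses for all $0<\alpha\le0.75$. This range includes the slopes $0.15$ and $0.6178$ computed there.

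### 3.4. Coexistence of many pulses

Guo and Chow found numerically that more than two pulses can coexist when the characteristic roots are complex. When the roots are $\pm1\pm i$, an example can be verified by hand. We choose the threshold at which a stationary front exists. This choice is suggested by homoclinic snaking, in which localized states accumulate near a Maxwell point (see [2]).

**Proposition 3.7.** *Let $a=3$, $A=17/3$, $\alpha=5/16$ and $u_T=16/15$. Put $\delta=\frac12\arctan\frac8{19}$. For every integer $n\ge1$ there is a pulse of width $\ell=\delta+(n+\frac12)\pi$. For odd $n$ it is a dimple-pulse.*

*Proof.* Let $p$ be any odd solution of $p''''=-4p$. Substitution shows that

$$q=\Big(\tfrac3{136}(p''+9p),\ \tfrac18(p''+p)\Big)^{\mathsf T}$$

satisfies $c\cdot q=p$ and $q''=Mq$. Thus $q=S\xi$, and (3.1) becomes the following conditions at $x=\ell$:

$$27p+9p'+3p''+p'''=272,\qquad p+p'+p''+p'''=16,\qquad 3p-p''=\tfrac{64}5. \tag{3.11}$$

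Put

$$F(t)=\tfrac12e^{-t}(3\sin t-\cos t),\qquad H(t)=\tfrac12e^{t}(13\sin t-\cos t).$$

Since $(\cos2\ell,\sin2\ell)=-(19,8)/\sqrt{425}$, the addition formulas give $F(2\ell-t)=\kappa H(t)$ with $\kappa=e^{-2\ell}/\sqrt{17}$. Writing $t=\ell-x$, define

$$h(x)=\frac{F(\ell-x)+F(\ell+x)}{1+\kappa}=\frac{F(t)+\kappa H(t)}{1+\kappa},\qquad p=-\tfrac{16}5h'.$$

The first expression shows that $p$ is an odd solution of $p''''=-4p$. The second shows that $(p,p',p'',p''')(\ell)$ is a convex combination of $\frac{16}5(2,3,2,-2)$ and $\frac{16}5(6,-13,14,-2)$. Both vectors satisfy (3.11), so (3.1) holds.

Since $h(\ell)=-\frac12$, condition (3.2) says that $h>-\frac12$ for $0<t\le\ell$. For $0<t\le\pi/2$, we have $F>-\frac12$ by inspection. On that interval $H>-\frac12$ as well, because $H(0)=-\frac12$ and $H'=e^t(6\cos t+7\sin t)>0$. For $\pi/2\le t\le\ell$,

$$|h|\le\tfrac{\sqrt{10}}2\big(e^{-\pi/2}+e^{-3\pi/2}\big)<\tfrac12.$$

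Theorem 3.3 therefore gives a pulse.

Finally, $u''(0)$ has the sign of $F''(\ell)=(-1)^{n+1}e^{-\ell}(\cos\delta-3\sin\delta)$. This is positive for odd $n$, because $\tan\delta<4/19$. ∎

## 4. Construction of double-pulses

A *double-pulse* is an even continuous solution of (2.1) with the following properties for some $0<x_1<x_2$. It exceeds $u_T$ for $x_1<|x|<x_2$, and it is below $u_T$ for $|x|<x_1$ and $|x|>x_2$. Its minimum on $[-x_1,x_1]$ is at the origin, where $u''(0)>0$. Laing and Troy [11] studied such solutions for $\alpha=0$. For general $\alpha$ we construct them from two narrow active intervals.

**Proposition 4.1.** *Suppose that $w(0)+w(x_m)>0$, as is the case when $A\ge2$. For every $\alpha\ge0$ there are arbitrarily small positive thresholds at which a double-pulse exists.*

*Proof.* For $m\in[x_m/4,3x_m/4]$ and small $\varepsilon>0$, let $J=[m-\varepsilon,m+\varepsilon]$ and $\Omega=J\cup(-J)$. All estimates below are uniform in $m$. The Neumann series solves

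$$g=1+\alpha\psi\ \text{ on }\Omega,\qquad \psi(x)=\int_\Omega w(x-s)g(s)\,ds.$$

The solution is even, depends continuously on $m$, and satisfies $g=1+O(\varepsilon)$. Since $w$ is Lipschitz, $\psi'=O(\varepsilon)$, so $g=g(m)+O(\varepsilon^2)$ on $\Omega$. Therefore

$$\begin{aligned}\psi(m+\varepsilon)-\psi(m-\varepsilon)&=g(m)\int_\Omega\big[w(m+\varepsilon-s)-w(m-\varepsilon-s)\big]ds+O(\varepsilon^4)\\&=4\varepsilon^2w'(2m)+O(\varepsilon^3),\end{aligned}$$

because the integral over $J$ vanishes by symmetry. As $w'(2m)$ has opposite signs at the two ends of the range of $m$, the difference vanishes for some $m$.

Fix this $m$, and put $x_1=m-\varepsilon$, $x_2=m+\varepsilon$, $u=\psi/g(x_2)$ and $u_T=u(x_2)$. Then $u=w*v$, where $v=g/g(x_2)=1+\alpha(u-u_T)$ on $\Omega$ and $v=0$ elsewhere. Since $w(2m)\ge w(x_m)$,

$$u_T=2\varepsilon\big(w(0)+w(2m)\big)+O(\varepsilon^2)>0.$$

It remains to compare $u$ with $u_T$. On $J$, the differential equation in (3.3) gives $u''=-2(aA-1)+O(\varepsilon)<0$, so $u>u_T$ in the interior of $J$. For $x>x_2$, the argument for (3.5) gives $u<u_T$.

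For $|x|\le x_1$ we have $u=E_1\cosh ax-E_2\cosh x$ with $E_1>0$, so $u''/\cosh x$ increases with $|x|$. Moreover $u''(0)=2\int_Jw''v>0$, since $w''>-w'>0$ on $(0,x_m)$. Thus $u$ is even and strictly convex on $[-x_1,x_1]$, which gives the remaining conditions. ∎

## 5. Discussion

The nonexistence theorem of Guo and Chow follows from one estimate of $\sup u-u_T$. Their construction of pulses follows from differentiating the boundary value problem (3.3). This removes the Fourier transform, the distributional terms, the jump conditions and the classification of characteristic roots. Both results hold for the full range of parameters considered in [6], and the condition in Theorem 3.3 is sufficient as well as necessary.

The same choice of unknown explains why roots of the existence function give true pulses. The inequality outside the active interval follows from the one inside it. The one inside is automatic for $\ell<L$, because $k$ is nonnegative there.

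We have not proved every observation in [6]. Theorem 3.6(ii) is only a sufficient condition, and it does not reach the slope at which the large pulse is seen to blow up. Proposition 3.7 concerns one parameter set, and Proposition 4.1 gives one double-pulse where [6] computes two. We do not address the upper bound of two pulses for real characteristic roots when $\alpha>0$, or the numerical continuation diagrams. Stability is studied in [7].
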